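# How Much Can Two Competing Sellers Both Disclose? A Sharp Limit under Regular Estimation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sharing-system model of Ding, Fang and Huang, two sellers choose what fraction of their information to disclose and then set prices. If the buyer's estimation bias is uniform and at most one third of the average belief, no more than one seller discloses. We determine how far this conclusion extends. We consider pure subgame-perfect equilibria, positive privacy costs, and buyer estimates with a continuous positive density $f$ on a bounded interval $[\ell,r]\subset[0,\infty)$. We assume that the distribution is regular, which we prove equivalent to the existence of pure price equilibria for all qualities and disclosure levels. Both sellers disclose in some instance if and only if $\ell f(\ell)<1$. For uniform bias, the constant one third is therefore optimal. When both disclose, the lower level is less than $\kappa=0.5737\ldots$ times the higher one, where $\kappa$ is an explicit algebraic number. This bound is tight: for every $a\in(0,\kappa)$, we construct a regular instance with equilibrium levels $(a,1)$.

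## I. Introduction

### A. Background and Motivations

A host on a sharing platform decides how much of a property to show, and a guest fills in the rest with her own estimate. Ding, Fang and Huang [1] model this situation and find that competition severely limits disclosure. With two sellers, the only equilibrium disclosure levels are $(1,0)$, $(0,1)$ and $(0,0)$. One seller reveals nothing, however good his commodity and however small his privacy cost.

Their analysis takes the buyer's estimate to be $Q_0+\epsilon$, with $\epsilon$ uniform on $[-\epsilon_0,\epsilon_0]$ and $\epsilon_0\le Q_0/3$. Footnotes in [1] describe the bound as unrestrictive and expect the insights to carry over to other distributions. If so, a platform could never count on voluntary disclosure from both competitors. If not, the relevant question is how much the less transparent seller can reveal.

### B. Model and Problem Formulation

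We keep the two-seller model of [1], including the buyer's option to leave, and let the distribution of the estimate vary. We ask two questions.

- *For which distributions must one seller disclose nothing?*
- *When both sellers disclose, how close can they come to full disclosure?*

### C. Contributions

Our results concern pure strategies, positive privacy costs, and nonnegative estimates with a continuous positive density on a bounded interval.

- **The admissible distributions.** Pure price equilibria exist for all qualities and disclosure levels exactly when the distribution is regular, meaning that its virtual value and virtual cost are nondecreasing (Proposition 1).
- **A universal limit.** Under every regular distribution, some seller withholds more than $1-\kappa\approx42.6\%$ of his information in every equilibrium (Theorem 1).
- **Matching examples.** Every profile $(a,1)$ with $0<a<\kappa$ is an equilibrium of some regular instance (Theorem 2).
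- **The exact boundary.** A regular distribution rules out disclosure by both sellers, for all qualities and costs, exactly when $\ell f(\ell)\ge1$ (Theorem 3). For uniform bias this is precisely $\epsilon_0\le Q_0/3$. For a Gaussian truncated at three standard deviations, it already fails at $\epsilon_0=Q_0/75$.

### D. Related Work

*1) Disclosure under competition.* Board [2] and Cheong and Kim [3] show that competition can prevent full disclosure when buyers draw inferences from silence. The closest work is [1], where disclosure is continuous and estimates are exogenous. We know of no earlier equilibrium of its two-seller model in which both sellers disclose, and no earlier bound on such equilibria.

*2) Vertical differentiation.* With zero true qualities and zero privacy costs, the model reduces to a quality-then-price duopoly in the tradition of Shaked and Sutton [4]. The withheld fraction plays the role of quality. Choi and Shin [5] solve the uniform case with an uncovered market. Wauthy [6] makes coverage endogenous and studies corner prices that leave the lowest type with zero surplus; see also Liao [7]. Our examples use such a corner, and our uniform threshold coincides with one of Wauthy's regime boundaries. In [5] and [6], however, one firm chooses maximal quality, which here means no disclosure. Benassi, Chirco and Colombo [8] prove equilibrium existence in uncovered markets for a class containing the log-concave distributions.

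Several of our tools are borrowed. Regularity is the condition familiar from Myerson and Satterthwaite [9]. Caplin and Nalebuff [10] use convexity of reciprocal demand to obtain price equilibria. Equal-revenue distributions are standard extremal examples, and Armstrong and Zhou [11] use them to bound the distributions compatible with duopoly prices. Our bound combines such pricing constraints with deviations in the disclosure stage.

Section II states the model. Sections III and IV treat pricing and disclosure, Section V gives examples, and Section VI concludes. The appendices contain the proofs.

## II. System Model

### A. Strategies and Payoffs

Seller $i\in\{1,2\}$ has quality $Q_i\ge0$ and marginal privacy cost $c_i>0$, known to both sellers. He chooses a disclosure level $\alpha_i\in[0,1]$ and a price $p_i\ge0$. We exclude zero costs because a seller with no sales could then disclose out of indifference.

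The buyer's estimate, or *type*, is $\theta=Q_0+\epsilon$. Its distribution $F$ has a density $f$ that is continuous and positive on its support $[\ell,r]$, where $0\le\ell<r<\infty$. Buying from seller $i$ yields

$$U_i=\alpha_iQ_i+(1-\alpha_i)\theta-p_i. \tag{1}$$

The buyer takes the better offer, and leaves if both are negative. Seller $i$'s revenue $R_i$ is his price times his selling probability. His profit is $R_i-c_i\alpha_i$.

A tie goes to the seller with the higher price, and is split evenly if prices are equal. This rule matters only when $\alpha_1=\alpha_2$, where the even split used in [1] can leave the pricing game without a pure equilibrium.

### B. The Two-Stage Game

We use the order in which [1] solves the game. Sellers simultaneously choose levels in Stage I-a, observe them, and simultaneously choose prices in Stage I-b. The buyer decides in Stage II.

**Definition 1.** An *equilibrium* is a subgame-perfect equilibrium in which the sellers use pure strategies.

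### C. The Buyer's Estimate

Let $T=F^{-1}$ and $w(x)=T'(x)=1/f(T(x))$ for $x\in[0,1]$. The virtual value and virtual cost are

$$\phi(x)=T(x)-(1-x)w(x),\qquad \psi(x)=T(x)+xw(x). \tag{2}$$

**Definition 2.** $F$ is *regular* if $\phi$ and $\psi$ are nondecreasing.

Log-concave densities are regular, since for them $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing [12]. We also write

$$A(x)=x^2w(x),\quad B(x)=(1-x)^2w(x),\quad z=T+A-B,\quad \chi=T+A. \tag{3}$$

Note that $z=\phi+xw=\psi-(1-x)w$.

**Lemma 1.** *Let $F$ be regular and $u\in(0,1)$.*

1. *$dA=x\,d\psi$ and $dB=-(1-x)\,d\phi$. Hence $A$ is nondecreasing, $B$ is nonincreasing, and $z$ is strictly increasing.*
2. *For $\nu\in[0,1)$, the function $\chi-\nu w$ is strictly increasing on $[\nu,1]$.*
3. *$T(u)\ge u(1-u)w(u)$, and $T(v)\ge\psi(u)-A(u)/v$ for $v\in[u,1]$.*
4. *The point $x=u$ maximizes both $(1-x)(T(x)-\phi(u))$ and $x(\psi(u)-T(x))$. The maxima are $B(u)$ and $A(u)$.*

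Appendix I proves the lemma.

## III. Buyer's Decision and Sellers' Pricing

### A. Buyer's Decision in Stage II

When the levels differ, call the sellers $L$ and $H$, with $\alpha_L<\alpha_H$. These labels refer to disclosure and not to quality. Put

$$g=\alpha_H-\alpha_L,\qquad d=\alpha_H(Q_L-Q_H),\qquad Z=\frac{\alpha_HQ_H-\alpha_LQ_L}{g}=Q_L-\frac dg. \tag{4}$$

By (1), the buyer strictly prefers $H$ to $L$ exactly when $\theta$ is below the cutoff

$$t=Z+(p_L-p_H)/g. \tag{5}$$

Every type finds $H$'s offer acceptable as long as $p_H\le\bar p$, where $\bar p=\alpha_HQ_H+(1-\alpha_H)\ell$.

### B. Sellers' Pricing Competition in Stage I-b

The next lemma does not need regularity.

**Lemma 2.** *If $\alpha_1=\alpha_2=\alpha$, a pure price equilibrium exists, and every one has $R_i=\alpha\max\{Q_i-Q_j,0\}$ for $j\ne i$.*

*If $\alpha_L<\alpha_H$ and $(\alpha_H,Q_H)\ne(1,0)$, every pure price equilibrium falls into one of three cases.*

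**(a)** *Both revenues are positive. Then $u=F(t)\in(0,1)$, and for some $\nu\in[0,u)$,*

$$\begin{gathered}p_L=g(1-u)w(u),\qquad p_H=g(u-\nu)w(u)=g(Z-\phi(u)),\\ Z=z(u)-\nu w(u),\qquad R_L=gB(u),\qquad R_H\le gA(u).\end{gathered} \tag{6}$$

*Moreover,*

$$p_H<\bar p\ \Rightarrow\ \nu=0,\qquad\quad p_H\ge\bar p\ \Rightarrow\ g\phi(u)\le-\alpha_LQ_L. \tag{7}$$

**(b)** *$L$ sells with probability one, $R_L=g(\ell-Z)$, and $x=0$ maximizes $(1-x)(T(x)-Z)$. In particular, $Z\le z(0)$.*

**(c)** *$H$ sells with probability one, $R_H=g(Z-r)$, and $x=1$ maximizes $x(Z-T(x))$. In particular, $Z\ge z(1)$.*

Appendix II proves the lemma. The number $\nu$ measures how strongly the buyer's option to leave restrains $H$'s price.

**Proposition 1.** *A pure price equilibrium exists for all qualities and all disclosure levels if and only if $F$ is regular.*

**Lemma 3.** *Let $F$ be regular. Consider two case-(a) equilibria with the same $(\alpha_H,Q_H)$ and possibly different $\alpha_L$. If $p_H'<p_H$, then $\nu'\le\nu$.*

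Appendix III proves both statements.

## IV. Sellers' Information Disclosure in Stage I-a

### A. The Limit on Disclosure

For $a\in(0,1)$, define

$$\lambda(a)=1-a+\sqrt{a(1-a)},\qquad \Phi(a)=\frac{a}{\sqrt{\lambda(a)}}+\sqrt{a(4-a)}. \tag{8}$$

Since $\lambda(a)/a$ is decreasing, both terms of $\Phi$ are strictly increasing. Their sum runs from $0$ to $\infty$. Let $\kappa$ be the unique solution of $\Phi(\kappa)=2$. Direct evaluation gives $0.5737<\kappa<0.5738$.

**Theorem 1.** *Let $F$ be regular, $Q_1,Q_2\ge0$ and $c_1,c_2>0$. In any equilibrium in which both levels are positive, the levels differ, and*

1. *$p_H\ge\bar p$ and $\ell f(\ell)<1$;*
2. *$\alpha_L<\kappa\,\alpha_H$.*

Appendix IV proves the theorem. Part 1 says that both sellers can disclose only if the most pessimistic buyer receives no surplus. The constant in part 2 comes from three deviations: $L$ may match $H$'s level, $L$ may disclose nothing, and $H$ may disclose nothing.

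### B. Equilibria in Which Both Sellers Disclose

For suitable qualities, bounds on these three deviations suffice for an equilibrium. Let $M=\max_x(1-x)T(x)$ be the revenue of a monopolist who discloses nothing. For regular $F$, define

$$\Pi(Z)=\begin{cases}\ell-Z,& Z\le z(0),\\ B(z^{-1}(Z)),& z(0)\le Z\le z(1),\\ 0,& Z\ge z(1).\end{cases}$$

**Lemma 4.** *Let $F$ be regular, $u,a\in(0,1)$ and $\gamma=1-a$. Set*

$$Q_1=-\gamma\phi(u)/a,\qquad Q_2=\gamma uw(u). \tag{9}$$

*Suppose that $Q_1>Q_2$ and that $c_1,c_2>0$ satisfy*

$$\gamma B(u)-ac_1\ge\max\{M,\ Q_1-Q_2-c_1\}, \tag{10}$$

$$\gamma A(u)-c_2\ge a\,\Pi(Q_1). \tag{11}$$

*Then the levels $(a,1)$ and prices $p_1=\gamma(1-u)w(u)$, $p_2=Q_2$ are an equilibrium outcome. This holds whichever pure price equilibria are played at other levels.*

Appendix V proves the lemma. Seller 2 discloses everything and charges his full value. His price cannot rise further, so seller 1 cannot soften competition by hiding more. Seller 1 therefore displays part of his better quality.

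**Theorem 2.** *For every $a\in(0,\kappa)$, there are a regular $F$, qualities $Q_1>Q_2>0$ and costs $c_1,c_2>0$ for which $(a,1)$ is an equilibrium disclosure profile.*

Thus $\kappa$ is the supremum of $\min\{\alpha_1,\alpha_2\}$ over all equilibria of regular instances.

### C. Which Distributions Allow Both Sellers to Disclose?

**Theorem 3.** *Fix a regular $F$. Some qualities and positive costs admit an equilibrium with both levels positive if and only if $\ell f(\ell)<1$.*

Appendix VI proves Theorems 2 and 3. The condition is $\phi(0)<0$: a monopolist who disclosed nothing would exclude some buyers. For uniform bias, $\ell f(\ell)=(Q_0-\epsilon_0)/(2\epsilon_0)$, which gives the following.

**Corollary 1.** *Let $\epsilon$ be uniform on $[-\epsilon_0,\epsilon_0]$, with $0<\epsilon_0\le Q_0$. At most one seller discloses in every equilibrium, for all qualities and positive costs, if and only if $\epsilon_0\le Q_0/3$.*

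## V. Numerical Analysis

The table gives two instances of Lemma 4. The first has uniform bias with $Q_0=\epsilon_0=48$ and $u=3/8$. The second uses distribution (22) with $u=0.3$ and $e=0.144$. Profits are rounded.

| | Uniform | Nearly extremal |
|---|---|---|
| Qualities | 48, 24 | 0.36808, 0.129 |
| Privacy costs | 0.5, 0.5 | 0.0663, 0.0005 |
| **Disclosure levels** | **1/3, 1** | **0.57, 1** |
| Prices | 40, 24 | 0.301, 0.129 |
| Seller 1's profit | 24.83 | 0.17291 |
| Bound $M$ if he discloses nothing | 24 | 0.17272 |
| His profit if he discloses fully | 23.5 | 0.17278 |
| Seller 2's profit | 8.5 | 0.03820 |
| Bound $a\Pi(Q_1)$ if he discloses nothing | 8 | 0.03795 |

Large biases are not necessary. Let $\epsilon$ be a centered Gaussian with standard deviation $\epsilon_0/3$, conditioned on $[-\epsilon_0,\epsilon_0]$. Its density is log-concave, and $f(\ell)<0.0134/\epsilon_0$. If $Q_0/75\le\epsilon_0\le Q_0$, then $\ell f(\ell)<74\cdot0.0134<1$. By Theorem 3, both sellers disclose in some instance.

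## VI. Conclusion

For regular estimates and positive privacy costs, the conclusion of [1] that one seller stays silent holds for all instances exactly when $\ell f(\ell)\ge1$. Across all regular distributions, the best possible guarantee is that some seller discloses less than $\kappa=0.5737\ldots$. We have not treated mixed strategies, unbounded estimates or more than two sellers, and our examples may have other equilibria.

## Appendix I: Proof of Lemma 1

The functions $\phi,\psi$ are continuous and monotone, so the Stieltjes product rule applies. Part 1 follows from $A=x(\psi-T)$, $B=(1-x)(T-\phi)$ and $dT=w\,dx$.

Since $w=\psi-\phi$, we have $d(\chi-\nu w)=dT+(x-\nu)\,d\psi+\nu\,d\phi$. This proves part 2.

For part 3, integrate $w(x)\ge B(u)/(1-x)^2$ over $[0,u]$ and use $T(0)\ge0$. Then integrate $w(x)\ge A(u)/x^2$ over $[u,v]$.

The functions in part 4 have derivatives $\phi(u)-\phi(x)$ and $\psi(u)-\psi(x)$, so both are maximized at $u$. ∎

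## Appendix II: Proof of Lemma 2

**Equal levels.** Let $Q_i\ge Q_j$ and $\delta=\alpha(Q_i-Q_j)$. All types rank the sellers alike, and $(p_i,p_j)=(\delta,0)$ is an equilibrium. Seller $i$ can always secure revenue $\delta$ by charging $\delta$. If $j$ had positive revenue, $i$ would gain by slightly beating his offer. If $i$ sold at a price above $\delta$, then $j$ would gain in the same way.

**Case (a).** Both sellers sell, so $\ell<t<r$. Some type below $t$ accepts $H$'s offer, and so would every higher type. Hence $L$'s demand is locally $1-F(t)$, and his first-order condition gives $p_L$ and $R_L$.

Let $G(p)=\Pr[\alpha_HQ_H+(1-\alpha_H)\theta<p]$ and $\Lambda(p)=pG(p)$. At price $p$, seller $H$ earns the positive part of $pF(t)-\Lambda(p)$. Define $\nu=u-p_H/(gw(u))$, the derivative of $pF(t)$ at $p_H$. Optimality gives

$$\Lambda'_-(p_H)\le\nu\le\Lambda'_+(p_H), \tag{12}$$

where the right derivative is $+\infty$ if $\alpha_H=1$ and $p_H=Q_H$.

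The function $\Lambda$ is nondecreasing and vanishes on $[0,\bar p]$. Thus $\nu\ge0$, with equality if $p_H<\bar p$. Also $\nu<u$ because $p_H>0$. Substitution in (5) gives the identities in (6), and $R_H\le up_H\le gA(u)$. Finally, $p_H\ge\bar p\ge\alpha_HQ_H$ implies $g\phi(u)=gZ-p_H\le-\alpha_LQ_L$.

**Cases (b) and (c).** At price zero, either seller offers a positive payoff to every type above $\ell$.

Suppose $R_H=0$. No type can strictly prefer $H$ at price zero to $L$, since a small positive price would then earn revenue. So $p_L\le g(\ell-Z)$, and $L$ sells with probability one. At price $g(T(x)-Z)$ he would sell with probability at least $1-x$. Therefore

$$g(\ell-Z)\ge p_L\ge g(1-x)(T(x)-Z)\quad\text{for all }x,$$

with equality at $x=0$. Differentiating there gives $Z\le\phi(0)=z(0)$.

If $R_L=0$, the same argument gives $g(Z-r)\ge p_H\ge gx(Z-T(x))$ for all $x$. Hence $Z\ge\psi(1)=z(1)$. ∎

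## Appendix III: Proofs of Proposition 1 and Lemma 3

**A property of regular demand.** Let $F$ be regular. Inside the support, $1/F$ has slope $-1/A(F)$ and $1/(1-F)$ has slope $1/B(F)$. They are therefore convex on $(\ell,\infty)$ and $(-\infty,r)$, respectively.

Let $D(p)$ be either $F$ evaluated at a decreasing affine function of $p$, or $1-F$ evaluated at an increasing one. Where $D>0$, the function $k=1/D$ is convex, nondecreasing and at least $1$. The one-sided derivatives of $pD(p)$ are $(k-pk')/k^2\le1$. The numerator is nonincreasing and the denominator is nondecreasing. Hence:

(∗) If a one-sided derivative of $pD(p)$ is positive at some price, its one-sided derivatives at all lower prices are at least as large.

**Existence.** Equal levels are covered by Lemma 2. Otherwise, restrict $p_i$ to $[0,\alpha_iQ_i+(1-\alpha_i)r]$, since higher prices sell nothing. Revenues are continuous on this rectangle.

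Seller $L$ must beat both $H$ and the option to leave. His revenue is thus the minimum of two functions of the form $pD(p)$. Each is quasiconcave by (∗), and so is their minimum. If $\alpha_H=1$, seller $H$'s revenue is one such function.

If $\alpha_H<1$, seller $H$'s revenue is the positive part of

$$pF(t)+p(1-G(p))-p.$$

Suppose it has a positive right derivative at a price with positive demand. The first two terms have right derivatives at most $1$, so both of these derivatives are positive. By (∗), the revenue has a positive right derivative at all lower prices. It is therefore quasiconcave.

A game with compact interval strategy sets and continuous payoffs, each quasiconcave in the player's own action, has a pure equilibrium [13, Theorem 1.2]. This proves existence.

**Lemma 3.** If $\alpha_H=1$, then $p_H'<p_H\le\bar p$, so $\nu'=0$. Otherwise, by (12), the left derivative of $p(1-G(p))$ at $p_H$ is at least $1-\nu>0$. Then (∗) and (12) give

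$$\nu'\le\Lambda'_+(p_H')\le\Lambda'_-(p_H)\le\nu.$$

**Necessity.** Now assume only that pure price equilibria always exist. Fix $(\alpha_L,\alpha_H)=(1/3,2/3)$ and a compact interval $I$ containing the range of $z$ in its interior. Take $Q_L>\max w$ so large that $Q_H=(Z+Q_L)/2\ge0$ for all $Z\in I$.

In case (a), $\phi(u)>-Q_L$, so (7) gives $p_H<\bar p$ and $Z=z(u)$. Also $p_L<\alpha_LQ_L$. Both offers are therefore acceptable to every type, and no unilateral price change makes the buyer leave. Optimality of the prices then says that $u$ has the two maximizing properties in Lemma 1(4). Call such a $u$ *supported*.

If $u<u'$ are supported, adding their optimality inequalities gives $\phi(u)\le\phi(u')$ and $\psi(u)\le\psi(u')$. Comparing the maxima gives $B(u)\ge B(u')$ and $A(u)\le A(u')$. Hence $z(u)<z(u')$.

Cases (a) and (b) cannot occur at the same $Z$, because the same addition would give $Z\le\phi(u)<z(u)$. Similarly, (a) and (c) would give $Z\ge\psi(u)>z(u)$. Cases (b) and (c) are incompatible since $z(0)<z(1)$.

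So $H$'s equilibrium selling probability is a single-valued function of $Z\in I$. Prices above every buyer's value can be truncated at a common bound, and demands are jointly continuous in prices and $Z$. The function therefore has a closed graph and is continuous. It equals $0$ at the left end of $I$ and $1$ at the right end. Thus every $u\in(0,1)$ is supported, and $\phi,\psi$ are nondecreasing. ∎

## Appendix IV: Proof of Theorem 1

Each seller can secure a nonnegative profit by disclosing nothing. Both revenues are therefore positive. By Lemma 2, the levels differ and case (a) holds, with some $u$ and $\nu$. Primes denote quantities after a deviation.

Put $S=R_L+c_Lg-d$. Seller $L$'s profit is $S+d-c_L\alpha_H$, which differs from $S$ by a constant independent of $\alpha_L$. Matching $H$'s level earns at least $d-c_L\alpha_H$. Using (4) and (6), we obtain

$$S=g\,[\,c_L-Q_L+\chi(u)-\nu w(u)\,]\ge0. \tag{13}$$

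The equality holds in every case-(a) price equilibrium. In case (c), the bracket is replaced by $c_L-Q_L+Z$, which is at least $c_L-Q_L+\chi(1)$. Lowering $\alpha_L$ raises $g$, so it is profitable whenever it strictly raises the bracket.

**Step 1: $p_H\ge\bar p$.** Suppose $p_H<\bar p$, so that $\nu=0$ and $Z=z(u)$. Let $L$ lower his level slightly. Then $Z'\in(z(0),z(1))$, so case (a) holds again, and $u'\ge\hat u:=z^{-1}(Z')$. Hence

$$p_H'=g'(Z'-\phi(u'))\le g'(Z'-\phi(\hat u)).$$

The right side tends to $p_H$ as the deviation shrinks. For a small deviation we thus have $p_H'<\bar p$, $\nu'=0$ and $z(u')=Z'$.

If $d>0$, then $Z'>Z$ and $u'>u$, so the bracket strictly rises. If $d\le0$, then $u'\le u$, so $L$ earns $g'B(u')>gB(u)$ at a lower privacy cost. Either way he gains, a contradiction.

Thus $p_H\ge\bar p$. Writing $m=p_H-\alpha_HQ_H$, we have

$$m\ge0,\qquad g\phi(u)=-\alpha_LQ_L-m\le0. \tag{14}$$

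**Step 2: $L$ discloses nothing.** After this deviation, $g'=\alpha_H$ and $Z'=Q_H$. We have $Q_H>\phi(u)\ge z(0)$. Indeed, this follows from (14) if $Q_H>0$, and from (14) with $m=p_H>0$ if $Q_H=0$. So case (b) is impossible. Case (c) would strictly raise the bracket. Hence case (a) holds.

We claim that $p_H'\ge p_H$. Otherwise, Lemma 3 gives $\nu'\le\nu$. Since $d+p_H=g(Q_L-\phi(u))\ge0$, we also have

$$Q_L-\phi(u')=\frac{d+p_H'}{g'}<\frac{d+p_H}{g}=Q_L-\phi(u).$$

So $u'>u>\nu$, and Lemma 1(2) yields

$$\chi(u')-\nu'w(u')\ge\chi(u')-\nu w(u')>\chi(u)-\nu w(u).$$

The deviation would be profitable. This proves the claim.

In this subgame, let $L$ charge $m+\alpha_HT(v)$ for some $v\in[u,1]$. A type $\theta>T(v)$ then receives more than $(1-\alpha_H)\theta-m$. That is her payoff from $H$ at the old price, and it is nonnegative because $\theta>T(u)$. Since $p_H'\ge p_H$, she buys from $L$. The deviation is unprofitable, so

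$$gB(u)-c_L\alpha_L\ge(1-v)(m+\alpha_HT(v))\qquad\text{for all }v\in[u,1]. \tag{15}$$

**Step 3: combining $L$'s incentives.** Rescale all monetary quantities so that $w(u)=1$. Define

$$a=\alpha_L/\alpha_H,\qquad \gamma=1-a,\qquad e=\psi(u)-Q_L,\qquad b=\psi(u)+m/\alpha_H.$$

By (14) and $\phi(u)=\psi(u)-1$, we have $b=\gamma+ae$. Lemma 1(3) gives $b\ge\psi(u)\ge u(2-u)$, and hence

$$(1-u)^2\ge a(1-e). \tag{16}$$

Divide (15) by $\alpha_H$ and apply Lemma 1(3):

$$\gamma(1-u)^2-ac_L\ge(1-v)(b-u^2/v)\qquad\text{for all }v\in[u,1]. \tag{17}$$

At $v=u$, this reads $c_L\le(1-u)(u-e)$. Thus $e<u$, so $b<1$ and, by (16), $u<\gamma$. Also $Q_L=T(u)+u-e>0$. Now (14) gives $\phi(0)\le\phi(u)<0$, that is, $\ell f(\ell)<1$. This completes part 1.

By (13), $c_L\ge u-u^2-e$. The left side of (17) is therefore at most $b-(2-a)u+u^2$. At $v=u/\sqrt b\in[u,1]$, the right side equals $b-2u\sqrt b+u^2$. Hence $2\sqrt b\ge2-a$, which is equivalent to

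$$e\ge a/4. \tag{18}$$

**Step 4: $H$ discloses nothing.** Since $\kappa>4/7$, we may assume $a>4/7$. Then $u<\gamma<3/7$ and $\eta:=\sqrt{\gamma/a}<\sqrt3/2$.

After this deviation the sellers exchange roles, with gap $\alpha_L$ and $Z'=Q_L$. We have $z(0)<0<Q_L<\psi(u)\le z(1)$, so case (a) holds. Let $v$ be the new cutoff quantile, and put $X=\sqrt{A(v)}$ and $Y=\sqrt{B(v)}$.

The deviator earns $\alpha_LY^2$, while his equilibrium profit is less than $gu^2$. Therefore

$$Y<\eta u. \tag{19}$$

In particular, $B(v)<(1-u)^2=B(u)$. So $v>u$ and $X\ge u$.

Suppose $\nu'>0$. The lower level in this subgame is zero, so (7) gives $\phi(v)\le0$. By parts 4 and 3 of Lemma 1, for $x\ge u$,

$$Y^2\ge(1-x)T(x)\ge(1-x)\bigl(u(2-u)-u^2/x\bigr).$$

Taking $x=u/\sqrt{u(2-u)}$ gives $Y/u\ge\sqrt{2/u-1}-1>\sqrt{11/3}-1>0.9$. This contradicts (19).

Hence $\nu'=0$ and $Q_L=z(v)=\psi(v)-Y^2-XY$. Since $dA=x\,d\psi$, we have $\psi(v)-\psi(u)\ge X^2-u^2$. Consequently,

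$$e\le Y^2+XY-(X^2-u^2)=Y^2+uY-(X-u)(X+u-Y)\le Y^2+uY.$$

By (19) and $a(\eta^2+\eta)=\lambda(a)$, we conclude that

$$ae<\lambda(a)\,u^2. \tag{20}$$

**Step 5: the constant.** Let $u_0=a/(2\sqrt{\lambda(a)})$. Inequalities (18) and (20) give $u_0<u<1/2$. Since $a>1/2$, we have $\lambda(a)\le1$, so $(1-x)^2+\lambda(a)x^2$ decreases on $[0,1/2]$. By (16) and (20),

$$a<(1-u)^2+\lambda(a)u^2\le(1-u_0)^2+a^2/4.$$

Thus $u_0+\sqrt{a-a^2/4}<1$. This says $\Phi(a)<2$, so $a<\kappa$. ∎

## Appendix V: Proof of Lemma 4

**Prices at $(a,1)$.** Here $Z=z(u)$, and the stated prices give the cutoff $T(u)$. Every type buys, so the revenues are $\gamma B(u)$ and $\gamma A(u)$.

By moving the cutoff to $T(x)$, seller 1 earns at most $\gamma(1-x)(T(x)-\phi(u))$, and seller 2 earns at most $\gamma x(\psi(u)-T(x))$. Cutoffs outside the support do no better. By Lemma 1(4), the prices form an equilibrium.

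At all other levels, select any pure price equilibrium, using Proposition 1. The function $\Pi$ is continuous and nonincreasing, and $\Pi(Z)+Z$ is nondecreasing because $B+z=\chi$. At unequal levels, Lemma 2 gives $R_L\le g\Pi(Z)$ in all three cases. We now check each deviation to a level $a'$.

**Seller 1, $a'<a$.** His profit is at most his monopoly profit,

$$\max_x\,(1-x)\bigl(a'Q_1+(1-a')T(x)\bigr)-a'c_1.$$

This is convex in $a'$. It equals $M$ at $0$. By (9) and Lemma 1(4), it equals $\gamma B(u)-ac_1$ at $a$. So (10) rules out a gain.

**Seller 1, $a'>a$.** At $a'=1$ he earns $Q_1-Q_2-c_1$, which is covered by (10). Equivalently, the quantity $S=\gamma[c_1-Q_1+\chi(u)]$ of (13) is nonnegative. For $a<a'<1$, we have $g'<\gamma$ and $Z'<Z$, so

$$S'\le g'[c_1-Q_1+\Pi(Z')+Z']\le g'[c_1-Q_1+\chi(u)]\le S.$$

**Seller 2, $a<a'<1$.** Now $g'=a'-a<\gamma$ and $Z'=Q_2-a(Q_1-Q_2)/g'<Z$. Case (c) is impossible, and case (b) gives him no revenue.

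In case (a), statement (7) gives either $z(u')=Z'<z(u)$ or $\phi(u')\le-aQ_1/g'<\phi(u)$. Either way, $u'<u$. His profit is thus at most $g'(A(u)-c_2)-ac_2$. Since (11) implies $c_2\le A(u)$, this is at most $\gamma A(u)-c_2$.

**Seller 2, $a'\le a$.** At $a'=a$ he has no revenue. For $a'<a$ he becomes seller $L$, and $Z'\ge Q_1$. His revenue is at most $a\Pi(Q_1)$, which is covered by (11). ∎

## Appendix VI: Proofs of Theorems 2 and 3

**Theorem 2.** Fix $a\in(0,\kappa)$ and put $\gamma=1-a$. We first find $u\in(0,1)$ and $e$ with

$$\frac a4<e<\min\Bigl\{\frac{\lambda(a)u^2}{a},\ u(1-u)\Bigr\},\qquad (1-u)^2>a(1-e). \tag{21}$$

Take $u=\kappa/(2\sqrt{\lambda(\kappa)})=1-\sqrt{\kappa-\kappa^2/4}\approx0.299$. Then $u>a/(2\sqrt{\lambda(a)})$ and $u(1-u)>0.2>a/4$, so a suitable $e$ exists. The last inequality in (21) follows from $\kappa-\kappa^2/4>a-a^2/4$.

Put $b=\gamma+ae<1$, and define $F$ by its quantile function

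$$T(x)=\begin{cases}b-1+(1-u)^2/(1-x),&0\le x\le u,\\ b-u^2/x,&u\le x\le1.\end{cases} \tag{22}$$

This function is continuously differentiable with positive derivative, $w(u)=1$, and $T(0)>0$ by (21). On $[0,u]$, we have $\phi=b-1$ and $\psi=\phi+w$ is increasing. On $[u,1]$, we have $\psi=b$ and $\phi=b-w$ is increasing. So $F$ is regular.

Formula (9) gives $Q_1=\gamma(1-e)=b-e$ and $Q_2=\gamma u<Q_1$. Set $c_1=u(1-u)-e>0$. Then

$$\gamma B(u)-ac_1=Q_1-Q_2-c_1=b-(2-a)u+u^2.$$

The function $(1-x)T(x)$ increases on $[0,u]$. On $[u,1]$ it equals $b+u^2-bx-u^2/x$, which is at most $b+u^2-2u\sqrt b$. Since $e>a/4$ gives $2\sqrt b>2-a$, condition (10) holds.

On $[u,1]$, the quantity $Y=u(1-x)/x$ ranges over $[0,1-u]$, with $B=Y^2$ and $z=b-Y^2-uY$. As $0<e<1-u$, we get $\Pi(Q_1)=Y^2$ for the $Y$ with $Y^2+uY=e$. By (21), $Y<u\sqrt{\gamma/a}$. Hence $a\Pi(Q_1)<\gamma u^2$, and (11) holds for small $c_2>0$. Lemma 4 applies. ∎

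**Theorem 3.** Necessity is Theorem 1(1). For sufficiency, suppose $\phi(0)<0$. Since $\phi(1)=r>0$, the function $\phi$ has a smallest zero $u_*\in(0,1)$. Fix $Q_1$ with

$$\max\{T(u_*),\ u_*w(u_*)\}<Q_1<\psi(u_*).$$

For $u\in(0,u_*)$, define $a$ by $a/(1-a)=-\phi(u)/Q_1$, put $\gamma=1-a$, and define $Q_2$ by (9). As $u\uparrow u_*$, we have $a\to0$ and $Q_2\to u_*w(u_*)<Q_1$.

Put $y=Q_1-T(u)$. Then $\gamma B(u)=(1-u)(T(u)+ay)$, and

$$\Delta:=M-(1-u)T(u)=\int_u^{u_*}|\phi(x)|\,dx\le(u_*-u)|\phi(u)|=o(a).$$

Condition (10) is equivalent to

$$y-A(u)\le c_1\le(1-u)y-\Delta/a.$$

The endpoints tend to $y_*-A(u_*)$ and $(1-u_*)y_*$, where $y_*=Q_1-T(u_*)$. Because $0<y_*<u_*w(u_*)$, some $c_1>0$ lies strictly between these limits. Fix it, and set $c_2=A(u_*)/2$. For $u$ close to $u_*$, both (10) and (11) hold, and Lemma 4 gives the equilibrium $(a,1)$. ∎
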